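\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ck}{C_{\rm kan}}
\newcommand{\Cm}{C_{\rm mon}}
\newcommand{\Cb}{C_{BB}}
\newcommand{\Cc}{C_{BB}^{conv}}

\title{Limits of the Convexified Benamou-Brenier Formulation for Nonlinear Control Systems on $\Rd$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
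Elamvazhuthi showed that the Benamou-Brenier and Kantorovich problems of a control-affine system on $\Rd$ have the same value. For controllable linear-quadratic problems, and for driftless systems without singular minimizers, he also showed that the convex problem in density and momentum has this value, and that the optimal feedback gives a uniquely solvable continuity equation. We show that these two conclusions fail in general, already at the level of feasibility. We construct a system on $\R^3$ with smooth bounded vector fields and unconstrained controls, and two smooth compactly supported densities at finite Kantorovich cost, for which every steering curve is singular on an interval of times, every integrable steering feedback admits a second solution, and no transport map has finite cost. The first two failures also occur for an analytic, strongly accessible planar system with a bounded control.

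Conversely, for absolutely continuous marginals, sublinear vector fields, closed convex control sets and convex running costs of $p$-growth, we prove that the convex problem and the Monge problem have the Kantorovich value in two cases. In the first, the cost is bounded by a sum of integrable functions of the two endpoints. In the second, the vector fields are smooth, the controls are unconstrained, and the strong accessibility rank condition holds at almost every initial point. Both cases allow singular minimizers and discontinuous costs, and the second does not require controllability.
\end{abstract}

\section{Introduction}

This paper concerns the transport of a probability measure $\mu_0$ to a probability measure $\mu_T$ along trajectories of the system
\begin{equation}\label{eq:sys}
\dot\omega=f(\omega,u):=f_0(\omega)+\sum_{i=1}^n u_if_i(\omega),\qquad \omega(t)\in\Rd,\quad u(t)\in U\subseteq\R^n .
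\end{equation}
Let $c(x,y)\in[0,\infty]$ be the infimum of $\int_0^TL(t,\omega,u)\,dt$ over the trajectories from $x$ to $y$. The Monge and Kantorovich problems are
\[
\Cm=\inf_{S_\#\mu_0=\mu_T}\int c(x,S(x))\,d\mu_0(x),\qquad
\Ck=\inf_{\gamma}\int c\,d\gamma ,
\]
where $S$ ranges over Borel maps and $\gamma$ over couplings of $\mu_0$ and $\mu_T$. The Benamou-Brenier problem is
\begin{equation}\label{eq:bb}
\Cb=\inf_{(\mu,u)}\int_0^T\!\!\int_{\Rd}L(t,x,u(t,x))\,d\mu_t(x)\,dt ,
\end{equation}
where the curve $\mu_t$ joins $\mu_0$ to $\mu_T$ and solves
\begin{equation}\label{eq:ce}
\partial_t\mu+\nabla\cdot\big(f(\cdot,u)\mu\big)=0 .
\end{equation}
If $\mu_t$ has a density $\rho(t,\cdot)$ for almost every $t$, one can follow \cite{BB} and use the variables $\rho$ and $m=u\rho$. The constraint \eqref{eq:ce} becomes linear and the integrand $\rho L(t,x,m/\rho)$ is convex. We write $\Cc$ for the value of this \emph{convexified problem}, that is, for the infimum in \eqref{eq:bb} over such curves.

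Elamvazhuthi \cite[Theorem 3.10]{E}, extending \cite{CGP,ELLO}, proved that $\Cb=\Ck$ without any controllability hypothesis. In particular, \eqref{eq:ce} can be steered from $\mu_0$ to $\mu_T$ whenever $\Ck<\infty$. Later versions of this identity treat sub-Riemannian manifolds without abnormal geodesics \cite{CiGP} and time-dependent linear systems \cite{EJM}. The paper \cite{E} draws two further conclusions. One is that $\Cc=\Cb$ if some optimal curve consists of densities \cite[Theorem 3.17]{E}. The other is that \eqref{eq:ce} has only one solution under the optimal feedback \cite[Theorems 3.21 and 3.23]{E}. Both are obtained for controllable linear-quadratic problems and for driftless systems without singular minimizers, where optimal maps are known to exist \cite{AL,FR,HPR}.

Beyond those classes, the closest general result that we know is the theorem of Ambrosio and Pratelli \cite{A,P}: $\Cm=\Ck$ if $\mu_0$ has no atoms and $c$ is continuous. Control costs are in general only lower semicontinuous. Agrachev and Lee \cite{AL2} showed that, with a drift, they can be discontinuous even if $f_1,\dots,f_n$ are bracket generating. On the negative side, exact steering of \eqref{eq:ce} by Lipschitz feedback is known to fail \cite{DMR}, and relaxation gaps are known for problems with state constraints \cite{AKR}.

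Our aim is to find how far the two further conclusions of \cite{E} extend. We first show that neither holds under the hypotheses that give $\Cb=\Ck$. For a system with smooth bounded vector fields on $\R^3$, with $U=\R^2$, $L=|u|^2$ and smooth compactly supported densities, we obtain
\[
\Ck=\Cb\le 5,\qquad \Cc=\Cm=+\infty .
\]
Moreover, \eqref{eq:ce} has a second solution under every integrable feedback that achieves the transport, optimal or not. See Theorem \ref{thm:ex1}. With $U=[-1,1]$, convexification and uniqueness fail for an analytic planar system that satisfies the strong accessibility rank condition everywhere. See Theorem \ref{thm:ex2}.

We then identify what such a gap requires. Under Assumptions \ref{as:f} and \ref{as:L}, and for absolutely continuous marginals, we prove that
\begin{equation}\label{eq:all}
\Cc=\Cm=\Cb=\Ck
\end{equation}
in each of the following cases.
\begin{enumerate}
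\item The cost satisfies $c(x,y)\le k_0(x)+k_T(y)$ with $k_0\in L^1(\mu_0)$ and $k_T\in L^1(\mu_T)$. For compactly supported marginals this covers every system that is controllable in time $T/3$. See Theorem \ref{thm:ctrl} and Corollary \ref{cor:ctrl}.
\item The vector fields are smooth, $U=\R^n$, and the rank condition holds at $\mu_0$-almost every point. Here $c$ may be infinite on an open set. See Theorem \ref{thm:rank}.
\end{enumerate}
The two examples show that neither the rank condition nor the hypothesis $U=\R^n$ can be deleted from the second case. A third example, at the end of the paper, shows that the absolute continuity hypothesis cannot be deleted from either case.

The second case is the harder one. A trajectory that ends on the boundary of a reachable set may admit no perturbation with the same endpoints, so trajectories cannot be corrected one at a time. We instead arrange nearby particles in cycles, and let each particle move onto the trajectory of the next during a short initial interval. This preserves both marginals exactly.

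The positive results are statements about infima. We do not claim that $\Cc$ or $\Cm$ is attained, or that the nearly optimal feedback laws give uniqueness in \eqref{eq:ce}.

\section{Notation and Assumptions}

We write $I=[0,T]$, $\|\cdot\|$ for the total variation norm, and $\exp(tX)$ for the flow of a vector field $X$. Absolute continuity and singularity of measures refer to Lebesgue measure, and we identify an absolutely continuous measure with its density. The four transport costs are also used for pairs of finite measures of equal mass. The following two assumptions hold throughout.

\begin{assumption}\label{as:f}
\textbf{(Vector fields)} The fields $f_0,\dots,f_n$ are $C^1$, and $|f_i(x)|\le M(1+|x|)$ for some $M>0$.
\end{assumption}

\begin{assumption}\label{as:L}
\textbf{(Running cost)} The set $U$ is nonempty, closed and convex. The function $L$ is continuous, and convex in $u$. There are $p>1$, $\alpha>0$ and a continuous function $b$ such that
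\[
\alpha|u|^p\le L(t,x,u)\le b(x)(1+|u|^p)\qquad\text{on } I\times\Rd\times U .
\]
\end{assumption}

The upper bound is not assumed in \cite{E}. It holds for energy costs, for linear-quadratic costs, and whenever $U$ is compact.

Let $\cU$ be the set of $U$-valued elements of $L^p(I;\R^n)$, with the norm topology, and let $\Omega=\Rd\times\cU$. For $(x,u)\in\Omega$, let $e_t(x,u)$ be the position at time $t$ of the trajectory from $x$ with control $u$, and let $J(x,u)$ be its cost. By standard ODE theory, $e_t$ is $C^1$ on $\Rd\times L^p$ and $e_t(\cdot,u)$ is a $C^1$ diffeomorphism. The upper bound on $L$ makes $J$ continuous.

A \emph{plan} is a finite positive Borel measure $\sigma$ on $\Omega$. We put $\sigma_t=(e_t)_\#\sigma$ and $J(\sigma)=\int J\,d\sigma$, and say that $\sigma$ goes from $\sigma_0$ to $\sigma_T$.

\begin{definition}
A \textbf{steering pair} $(\mu,u)$ consists of a narrowly continuous curve $\mu_t$ from $\mu_0$ to $\mu_T$ and a Borel feedback $u:I\times\Rd\to U$, such that $\int_I\int|u|\,d\mu_t\,dt<\infty$ and \eqref{eq:ce} holds in the sense of distributions.
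\end{definition}

The infima $\Cb$ and $\Cc$ are taken over steering pairs. We impose no moment condition on the curve; see the comment after Theorem \ref{thm:ctrl}.

\begin{definition}
Let the $f_i$ be smooth. The \textbf{rank condition} (of strong accessibility) holds at $x$ if $f_1,\dots,f_n$, together with the iterated Lie brackets of length at least two of $f_0,\dots,f_n$, span $\Rd$ at $x$.
\end{definition}

We use the following known facts. The first three are \cite[Propositions 3.1, 3.5 and 3.7]{E}, and come from Tonelli's argument, measurable selection and Jensen's inequality. The last is the superposition principle \cite[Theorem 3.4]{AC}.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item The cost $c$ is lower semicontinuous.
\item Every coupling $\gamma$ of finite cost equals $(e_0,e_T)_\#\eta$ for a plan $\eta$ with $J(\eta)=\int c\,d\gamma$.
\item For every plan $\eta$ of finite cost there is a steering pair with $\mu_t=\eta_t$ and cost at most $J(\eta)$.
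\item Every steering pair is represented by a measure $\PP$ on $C(I;\Rd)$ that has time marginals $\mu_t$ and is concentrated on solutions of $\dot\omega=f(\omega,u(t,\omega))$.
\end{enumerate}
\end{proposition}

It follows that $\Ck=\Cb=\inf J(\eta)$, the infimum being over plans from $\mu_0$ to $\mu_T$. Both $\Cc$ and $\Cm$ are at least this value. We also need a standard continuity property of image measures.

\begin{lemma}\label{lem:tv}
Let $O\subseteq\Rd$ be open, let $G_k\to G$ in $C^1_{\rm loc}(O;\Rd)$, and let $\rho_k\to\rho$ in $L^1(O)$. If $\det DG\ne0$ almost everywhere on $\{\rho\neq0\}$, then $\|(G_k)_\#\rho_k-G_\#\rho\|\to0$.
\end{lemma}
\begin{proof}
Pushforward is a linear contraction for $\|\cdot\|$. So we may assume that $\rho_k=\rho$ is continuous, with compact support in a small ball on which $DG$ is close to a fixed invertible matrix. On this ball $G$ is a diffeomorphism, and so is $G_k$ for large $k$. The densities $(\rho/|\det DG_k|)\circ G_k^{-1}$ are uniformly bounded, vanish outside a fixed compact set, and converge pointwise to the density of $G_\#\rho$.
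\end{proof}

\section{Analysis}

We begin with the counterexamples and then prove \eqref{eq:all} in the two cases.

\subsection{Failure of Convexification and of Uniqueness}

The next lemma is a form of the principle that splitting of mass destroys uniqueness; compare \cite{AC}. The second solution is dominated by the first, so it cannot be removed by redefining the feedback on a $\mu_t\,dt$-null set.

\begin{lemma}\label{lem:split}
Let $\PP$ represent a steering pair $(\mu,u)$ and let $t_0\in[0,T)$. Suppose that $\omega(T)$ is not $\PP$-almost surely a Borel function of $\omega(t_0)$. Then \eqref{eq:ce}, with the same $u$, has a solution $\hat\mu\ne\mu$ with $\hat\mu_0=\mu_0$ and $0\le\hat\mu_t\le2\mu_t$.
\end{lemma}
\begin{proof}
There is a Borel set $A$ for which $h(z)=\PP(\omega(T)\in A\mid\omega(t_0)=z)$ satisfies $\int h(1-h)\,d\mu_{t_0}>0$. The weight
\[
W=1+\mathbf 1_A(\omega(T))-h(\omega(t_0))
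\]
takes values in $[0,2]$ and has conditional mean $1$ given $\omega(t_0)$. Let $\hat\mu_t=\mu_t$ for $t\le t_0$, and let $\hat\mu_t$ be the law of $\omega(t)$ under $W\PP$ for $t\ge t_0$. Both pieces solve \eqref{eq:ce} and they agree at $t_0$. Finally, $\hat\mu_T(A)-\mu_T(A)=\int h(1-h)\,d\mu_{t_0}>0$.
\end{proof}

In the first example, the drift and the marginals confine almost every particle to a curve of its own. These curves pass through a null set, where each of them forks. The geometry is related to the Nikodym-type families of disjoint segments in \cite{AKP}.

\begin{theorem}\label{thm:ex1}
\textbf{(Smooth system with unconstrained controls)}
There are bounded $C^\infty$ vector fields $f_0,f_1,f_2$ on $\R^3$ and probability measures $\mu_0,\mu_T$ with $C_c^\infty$ densities such that the following hold for $U=\R^2$, $L=|u|^2$ and $T=2$.
\begin{enumerate}
\item $\Ck=\Cb\le5$.
\item Exactly one coupling has finite cost, and it is not induced by a map. Hence $\Cm=\infty$.
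\item There is an interval of positive length on which $\mu_t$ is singular for every steering pair. Hence $\Cc=\infty$.
\item For every steering pair $(\mu,u)$, equation \eqref{eq:ce} with the feedback $u$ has a second solution starting from $\mu_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a family of forked curves.} Let $\mathcal D=(\{0,1\}^2)^{\mathbb N}$, a compact totally disconnected space, and let $\bar v=(1,2)$. For $\xi\in\mathcal D$ put
\[
B(\xi)=\sum_{k\ge1}2^{-k}\xi_k,\qquad Q(\xi)=\sum_{k\ge1}5^{-k}\xi_k .
\]
Then $B(\mathcal D)=[0,1]^2$. The set $Q(\mathcal D)\subset[0,1]^2$ is null, since it is covered by $4^k$ squares of side $5^{-k}$. Define
\[
\gamma_\xi^\pm(r)=
\begin{cases}
(1-r)B(\xi)+rQ(\xi), & 0\le r\le1,\\
Q(\xi)\pm(r-1)\bar v, & 1\le r\le2,\\
(3-r)Q(\xi)+(r-2)B(\xi)\pm\bar v, & 2\le r\le3 .
\end{cases}
\]
These curves are continuous and piecewise affine, with speed at most $\sqrt5$.

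We claim that for $0<r<3$ the point $\gamma_\xi^\pm(r)$ determines $\xi$. Suppose that the $i$-th coordinates of $\xi$ and $\xi'$ first differ at the index $k$, where $\xi$ has the digit $1$. Then
\begin{equation}\label{eq:digits}
B_i(\xi)-B_i(\xi')\ge0,\qquad Q_i(\xi)-Q_i(\xi')\in5^{-k}\big[\tfrac34,\tfrac54\big].
\end{equation}
So $\xi\mapsto\gamma_\xi^\pm(r)$ is injective for each fixed sign. This proves the claim for $r\le1$. For $r>1$ we check that opposite signs give different points. If $1<r\le2$, a coincidence would make $Q(\xi)-Q(\xi')$ a nonzero multiple of $(1,2)$. By \eqref{eq:digits} this gives $2\in5^j[\frac35,\frac53]$ for some integer $j$, which is false. If $r\ge2$, the two points lie in the disjoint squares $[0,1]^2\pm\bar v$.

\emph{Step 2: the system and the marginals.} Choose $a\in C^\infty(\R)$, positive on $(0,1)$ and zero elsewhere, with $\int a=3$. Let $r(s)=\int_{-\infty}^sa$. The set
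\[
Z=\{(s,\gamma_\xi^\pm(r(s))):\ s\in\R,\ \xi\in\mathcal D\}\subset\R\times\R^2 ,
\]
with both signs allowed, is closed. Every closed set is the zero set of a smooth function, so there is $g\in C^\infty(\R^3;[0,1])$ with $g^{-1}(0)=Z$. The system is
\[
\dot s=1+g(s,x),\qquad \dot x=a(s)u,\qquad (s,x)\in\R\times\R^2 .
\]
Define $s_1<s_2$ by $r(s_1)=1$ and $r(s_2)=2$, and let $\kappa=(s_2-s_1)/2$. Let $\mu_0$ have a smooth density with compact support in $(-\kappa,0)\times(0,1)^2$. Let $\tau_\pm$ be the translation by $(2,\pm\bar v)$, and put
\[
\mu_T=\tfrac12(\tau_+)_\#\mu_0+\tfrac12(\tau_-)_\#\mu_0 .
\]
Write a point of the support of $\mu_0$ as $z=(s_0,B(\xi))$. Use the control $u(t)=(\gamma_\xi^\pm)'(r(s_0+t))$ while $0<s_0+t<1$, and $u=0$ otherwise. The trajectory is $(s_0+t,\gamma_\xi^\pm(r(s_0+t)))$. It ends at $\tau_\pm(z)$ and costs at most $5$. This proves the first assertion.

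\emph{Step 3: rigidity.} Let $\PP$ be any probability measure on trajectories with endpoint marginals $\mu_0$ and $\mu_T$. The mean of $s(2)-s(0)$ is $2$, while $\dot s\ge1$. Hence almost every trajectory satisfies $s(t)=s(0)+t$ and stays in $Z$.

While $0<s(t)<1$, Step 1 gives a unique $\xi(t)$ such that $x(t)=\gamma^\pm_{\xi(t)}(r(s(t)))$ for some sign. The map $t\mapsto\xi(t)$ has a closed graph and a compact target, so it is continuous. Since $\mathcal D$ is totally disconnected, it equals a constant $\xi$. While $s(t)\notin(0,1)$, the point $x(t)$ does not move. Letting $s(t)$ tend to $0$ and to $1$, we get $x(0)=B(\xi)$ and $x(2)=B(\xi)\pm\bar v$. Thus $\omega(T)=\tau_\pm(\omega(0))$ for one of the two signs.

The two translates of the support of $\mu_0$ are disjoint. The formula for $\mu_T$ therefore forces each sign to have conditional probability $\frac12$ given $\omega(0)$. With Proposition \ref{prop:known}, this proves the second assertion. The fourth follows from Lemma \ref{lem:split} with $t_0=0$. Finally, for $t\in[s_1+\kappa,s_2]$ the law of $\omega(t)$ is concentrated on $Z\cap\{s_1\le s\le s_2\}$. Each $s$-slice of this set is the union of two translates of $Q(\mathcal D)$, so the set is null. This proves the third assertion.
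\end{proof}

The control fields vanish near the marginals only so that the densities can be smooth. One may instead take $a\equiv1$ and $r(s)=\min\{\frac52,\max\{\frac12,\frac12+2s\}\}$. The set $F=\{\gamma_\xi^\pm(\frac12):\xi\in\mathcal D\}$ has area $\frac14$. With $\mu_0$ uniform on $(-\kappa,0)\times F$, the same proof gives $\Ck<\infty$ and the other three assertions.

If the controls are bounded, neither a Cantor set nor a flat function is needed. Consider the planar system
\begin{equation}\label{eq:planar}
\dot x=u,\qquad \dot y=g(x),\qquad g(x)=\frac{x^2(1+x)}{1+x^2}.
\end{equation}
As in the example of \cite{AL2}, the drift has one sign near $x=0$. The function $g$ is analytic, has linear growth, is positive on $(-1,\infty)\setminus\{0\}$, and is strictly increasing on $[0,\infty)$. The fields $\partial_x$ and $g^{(k)}(x)\partial_y$, $k\ge1$, span $\R^2$ at every point, so the rank condition holds everywhere.

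\begin{theorem}\label{thm:ex2}
\textbf{(Analytic system with a bounded control)}
Consider \eqref{eq:planar} with $U=[-1,1]$, $L=u^2$ and $T=4$. There are $\mu_0,\mu_T$ with $C_c^\infty$ densities and $\Ck=\Cb\le3$ such that, for every steering pair $(\mu,u)$, the measure $\mu_t$ is concentrated on a line for all $t\in[\frac32,\frac52]$, and \eqref{eq:ce} has a second solution starting from $\mu_0$. In particular, $\Cc=\infty$.
\end{theorem}
\begin{proof}
Let $G(x)=\int_0^xg$. Let $\mu_0$ have a smooth density with compact support in $(1,\frac32)\times\R$, and let $\mu_T$ be its image under $(x,y)\mapsto(x,y+2G(x))$. A trajectory with $x(0),x(4)\in(1,\frac32)$ satisfies
\[
x(t)\ge\ell(t):=\max\{x(0)-t,\ x(4)-4+t\}>-1 .
\]
Put $\ell_+=\max\{\ell,0\}$. Then $g(x(t))\ge g(\ell_+(t))$, with equality only if $x(t)=\ell_+(t)$. Integration gives
\begin{equation}\label{eq:barrier}
y(4)-G(x(4))\ge y(0)+G(x(0)),
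\end{equation}
with equality if and only if $x\equiv\ell_+$. The trajectories with $x\equiv\ell_+$ and $x(4)=x(0)$ carry $\mu_0$ to $\mu_T$, and each costs $2x(0)\le3$.

Let $\PP$ represent a steering pair. The two sides of \eqref{eq:barrier} have the same mean, so $x\equiv\ell_+$ almost surely. In particular, $x(t)=0$ on $[\frac32,\frac52]$, and $\omega(2)=(0,y(4)-G(x(4)))$. The pair $(x(4),y(4)-G(x(4)))$ has a density on $\R^2$, so $x(4)$ is not a function of $\omega(2)$. Lemma \ref{lem:split} applies with $t_0=2$.
\end{proof}

\subsection{Convexification for Controllable Systems}

We call a plan \emph{elementary} if it is a finite sum $\sum_j\beta_j\otimes\delta_{u_j}$, where $u_j\in\cU$ and the $\beta_j$ are absolutely continuous with compact support. Since $e_t(\cdot,u_j)$ is a diffeomorphism, such a plan has an absolutely continuous marginal at every time.

The next result holds for every system that satisfies the standing assumptions, including the two above. It shows that finitely many open-loop controls can carry all but an arbitrarily small part of the mass. Lebesgue points have been used before in the analysis of transport plans, for instance in \cite{CDJ}.

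\begin{proposition}\label{prop:approx}
\textbf{(Transport of most of the mass by open-loop controls)}
Let $\mu_0,\mu_T$ be absolutely continuous with $\Ck<\infty$, and let $\eps>0$. There is an elementary plan $\sigma$ such that
\[
\sigma_0\le\mu_0,\qquad\sigma_T\le\mu_T,\qquad\|\mu_0-\sigma_0\|<\eps,\qquad J(\sigma)<\Ck+\eps .
\]
\end{proposition}
\begin{proof}
Let $\eta$ be a plan from $\mu_0$ to $\mu_T$ with $J(\eta)<\Ck+\eps$. The triples $(\sigma_0,\sigma_T,J(\sigma))$ of elementary plans form a convex cone in $L^1\times L^1\times\R$. We claim that $(\mu_0,\mu_T,J(\eta))$ lies in its closure. If not, the Hahn-Banach theorem gives bounded Borel functions $\phi,\psi$ and $\theta\in\R$ such that
\begin{equation}\label{eq:sep}
\int_\Omega\big[\phi(x)+\psi(e_T(x,u))+\theta J(x,u)\big]\,d\sigma(x,u)
\end{equation}
is nonnegative for every elementary $\sigma$ and negative for $\sigma=\eta$.

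Both marginals of $\eta$ are absolutely continuous. Hence, for $\eta$-almost every $(x,u)$, the point $x$ is a Lebesgue point of $\phi$ and $y=e_T(x,u)$ is a Lebesgue point of $\psi$. Fix such a pair. In \eqref{eq:sep}, take $\sigma=\beta\otimes\delta_u$, where $\beta$ is the uniform probability measure on the ball of radius $r$ about $x$. Then $\sigma_T$ has density $O(r^{-d})$ and is supported within distance $O(r)$ of $y$. Letting $r\to0$ gives $\phi(x)+\psi(y)+\theta J(x,u)\ge0$. Integration against $\eta$ yields a contradiction, which proves the claim.

Now take an elementary $\sigma$ whose triple is close to $(\mu_0,\mu_T,J(\eta))$. Multiply it by
\[
\min\Big\{1,\frac{\mu_0}{\sigma_0}(x)\Big\}\,\min\Big\{1,\frac{\mu_T}{\sigma_T}(e_T(x,u))\Big\},
\]
where the fractions are ratios of densities. The new plan is elementary, and its marginals are dominated by $\mu_0$ and $\mu_T$. Its cost is not larger, and the mass lost is at most $\|\sigma_0-\mu_0\|+\|\sigma_T-\mu_T\|$.
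\end{proof}

An elementary plan may split the mass at a point among several controls. To obtain a map we assign the controls to thin parallel strips. We also vary the control across each strip, so that the terminal density is restored in total variation and not merely weakly.

\begin{lemma}\label{lem:pur}
\textbf{(Purification in total variation)}
Let $\mu_0$ be absolutely continuous, and suppose that $e_T(x,\cdot)$ is not constant on $\cU$ for $\mu_0$-almost every $x$. Let $\sigma$ be elementary with $\sigma_0\le\mu_0$, and let $\eps>0$. There are a Borel set $E$ and a Borel map $E\ni x\mapsto u_x\in\cU$ such that the image $\sigma'$ of $\mu_0|_E$ under $x\mapsto(x,u_x)$ satisfies
\[
\|\sigma'_T-\sigma_T\|<\eps,\qquad J(\sigma')<J(\sigma)+\eps .
\]
\end{lemma}
\begin{proof}
For $u,v\in\cU$ we have
\[
\partial_ue_T(x,u)(v-u)=\int_0^TR(t)\sum_i(v_i-u_i)(t)f_i(e_t(x,u))\,dt
\]
with invertible matrices $R(t)$. Suppose that this vanishes for all $v\in\cU$. Replacing $v$ by $u$ outside an arbitrary interval, we see that the integrand vanishes almost everywhere. Then every $v$ has the same trajectory as $u$. So for $\mu_0$-almost every $x$ and every $u$, the derivative is nonzero for some $v\in\cU$. The same $v$ works near $x$.

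Write $\sigma=\sum_j(h_j\mu_0)\otimes\delta_{u_j}$, where $\sum_jh_j\le1$. Discard a set of small measure and average the $h_j$ with respect to $\mu_0$ over the cubes of a fine grid. This changes $\sigma$ in total variation, and $J(\sigma)$, by as little as we wish. The finitely many cubes can be treated separately. We may therefore assume that $\mu_0$ has a density $\rho$ concentrated on one open cube $Q$, that the $h_j$ are positive constants, and that there are $v_j\in\cU$ with $\partial_ue_T(x,u_j)(v_j-u_j)\ne0$ on $\overline Q$.

For a small $\kappa>0$ and $\lambda\in[0,1]$, put
\[
u_j^\lambda=u_j+\kappa\lambda(v_j-u_j)\in\cU,\qquad F_j(x,\lambda)=e_T(x,u_j^\lambda).
\]
Let $\bar\sigma=\sum_jh_j\int_0^1\mu_0\otimes\delta_{u_j^\lambda}\,d\lambda$. As $\kappa\to0$ we have $J(\bar\sigma)\to J(\sigma)$ and, by Lemma \ref{lem:tv}, $\|\bar\sigma_T-\sigma_T\|\to0$. So it suffices to approximate $\bar\sigma$ for a fixed small $\kappa$. The vectors $V_j=(\partial_xF_j)^{-1}\partial_\lambda F_j$ do not vanish on $Q\times[0,1]$. By Fubini's theorem there are orthonormal coordinates $x=(s,\bar x)\in\R\times\R^{d-1}$ in which the first component $V_j^1$ of each $V_j$ is nonzero almost everywhere on $Q\times[0,1]$.

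Let $H_j=\sum_{i<j}h_i$ and let $N$ be large. To a point $(s,\bar x)\in Q$ with
\[
Ns=k+H_j+h_j\lambda,\qquad k\in\mathbb Z,\quad\lambda\in[0,1),
\]
assign the control $u_j^\lambda$. Let $E$ be the set of points that receive a control. Put $s_N(\lambda)=(\lfloor Ns\rfloor+H_j+h_j\lambda)/N$ and $G_{N,s}(\bar x,\lambda)=F_j(s_N(\lambda),\bar x,\lambda)$. The contribution of the index $j$ to $\sigma'_T$ is
\begin{equation}\label{eq:strips}
h_j\int_\R(G_{N,s})_\#\big(\rho(s_N(\lambda),\bar x)\,d\bar x\,d\lambda\big)\,ds .
\end{equation}
As $N\to\infty$, the map $G_{N,s}$ tends to $F_j(s,\cdot,\cdot)$ in $C^1_{\rm loc}$. The Jacobian of this limit is $\pm V_j^1\det\partial_xF_j$. If $\rho\in C_c(Q)$, then Lemma \ref{lem:tv} applies for almost every $s$. By dominated convergence, \eqref{eq:strips} tends in total variation to $h_j(F_j)_\#(\rho\,dx\,d\lambda)$. Both measures are images of $\rho$ under linear contractions, so the convergence extends to all $\rho\in L^1(Q)$. Thus $\|\sigma'_T-\bar\sigma_T\|\to0$. Since $J(x,u_j^\lambda)$ is continuous on $\overline Q\times[0,1]$, the same change of variables gives $J(\sigma')\to J(\bar\sigma)$.
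\end{proof}

In the examples above, a small remainder of mass need not be transportable at all. A bound on the cost removes this obstruction.

\begin{theorem}\label{thm:ctrl}
\textbf{(No gap for dominated costs)}
Given Assumptions \ref{as:f} and \ref{as:L}, let $\mu_0,\mu_T$ be absolutely continuous. Suppose that $c(x,y)\le k_0(x)+k_T(y)$ for all $x,y$, where $k_0,k_T:\Rd\to[0,\infty]$ are Borel and $\int k_0\,d\mu_0+\int k_T\,d\mu_T<\infty$. Then \eqref{eq:all} holds. Moreover, $\Ck$ is the infimum of $J(\eta)$ over the plans from $\mu_0$ to $\mu_T$ such that $\eta_t$ is absolutely continuous for every $t\in I$.
\end{theorem}
\begin{proof}
If $\nu_0\le\mu_0$ and $\nu_T\le\mu_T$ have the same mass, then
\begin{equation}\label{eq:rem}
\Ck(\nu_0,\nu_T)\le\int k_0\,d\nu_0+\int k_T\,d\nu_T .
\end{equation}
The right side tends to zero uniformly as this mass tends to zero.

Apply Proposition \ref{prop:approx} to $(\mu_0,\mu_T)$, then to the remainder $(\mu_0-\sigma_0,\mu_T-\sigma_T)$, and so on. At the $j$-th step choose the accuracy so that the excess cost, the mass of the remainder and, by \eqref{eq:rem}, the Kantorovich cost of the remainder are all below $2^{-j}\eps$. The sum $\eta$ of the resulting plans goes from $\mu_0$ to $\mu_T$ and satisfies $J(\eta)\le\Ck+2\eps$. Each $\eta_t$ is a countable sum of absolutely continuous measures. By Proposition \ref{prop:known}, $\Cc=\Ck$.

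For the Monge problem we modify each step. Let $(\nu_0,\nu_T)$ be the current remainder. For $\mu_0$-almost every $x$ the function $c(x,\cdot)$ is finite $\mu_T$-almost everywhere, so $e_T(x,\cdot)$ is not constant. Take $\sigma$ from Proposition \ref{prop:approx} with accuracy $\delta\in(0,1)$. Apply Lemma \ref{lem:pur} to $\nu_0$ and $(1-\delta)\sigma$ with accuracy $\delta^2$, which gives $E$ and $\sigma'$. Let $A$ be the positive set in a Hahn decomposition of $\sigma'_T-\nu_T$. Then
\[
\delta\,\sigma'_T(A)\le\sigma'_T(A)-(1-\delta)\nu_T(A)\le\sigma'_T(A)-(1-\delta)\sigma_T(A)<\delta^2 .
\]
Remove from $E$ the points that are sent into $A$. We obtain a Borel map that is defined off a set of $\nu_0$-measure $O(\delta)$, has image measure at most $\nu_T$, and costs at most $\Ck(\nu_0,\nu_T)+2\delta$. The new remainder of $\nu_0$ is its restriction to the set where the map is not defined. The iteration therefore produces maps with disjoint domains that exhaust $\mu_0$. Together they form a transport map of cost at most $\Ck+2\eps$.
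\end{proof}

The convexified problem in \cite{E} also requires the curve to have finite first moments. Suppose that the marginals have compact supports and that $c<M'$ on their product, for a constant $M'$. The proof of Proposition \ref{prop:approx} then works with plans concentrated on the open set $\{J<M'\}$. The resulting curves stay in one compact set, so the moment condition holds.

\begin{corollary}\label{cor:ctrl}
\textbf{(Controllable systems)}
Given Assumptions \ref{as:f} and \ref{as:L}, suppose that every point can be steered to every point in time $T/3$ by a $U$-valued $L^p$ control. Then \eqref{eq:all} holds for all absolutely continuous, compactly supported $\mu_0$ and $\mu_T$. This applies in particular to smooth, bracket-generating driftless systems with $U=\R^n$, with or without singular minimizers.
\end{corollary}
\begin{proof}
We show that $c$ is locally bounded. The cost on the middle third of $I$ is finite and lower semicontinuous. By Baire's theorem it is bounded on a nonempty open set $A\times B$. Given $x$ and $y$, choose a control that steers $x$ into $A$ during the first third, and a control that steers a point of $B$ to $y$ during the last third. The same controls steer all points near $x$ into $A$, and reach all points near $y$ from $B$, at bounded cost. So $c$ is bounded near $(x,y)$. Apply Theorem \ref{thm:ctrl} with $k_0,k_T$ constant on the supports and infinite elsewhere. The last assertion follows from the Chow-Rashevsky theorem \cite{AS}.
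\end{proof}

\subsection{Convexification without Controllability}

In this subsection the $f_i$ are smooth and $U=\R^n$. A pair $(x,u)\in\Omega$ is \emph{regular} if $\partial_ue_T(x,u)$ is onto. We will replace a given plan by one that is concentrated on regular pairs, keeping both marginals and almost keeping the cost.

We first look at the system on a short initial interval. Let $q=p/(p-1)$. For $v\in L^p(0,1;\R^n)$ and small $\delta>0$, define a control on $[0,\delta^q]$ and a diffeomorphism of $\Rd$ by
\[
v^\delta(t)=\delta^{1-q}v(t/\delta^q),\qquad P_v^\delta=\exp(-\delta^qf_0)\circ e_{\delta^q}(\cdot,v^\delta).
\]
Then $\|v^\delta\|_p=\|v\|_p$ and $\|v^\delta\|_1=\delta\|v\|_1$. In particular, $P_v^\delta\to{\rm id}$ in $C^1_{\rm loc}$ as $\delta\to0$.

The next lemma is the classical nilpotent approximation \cite{Be,He}. We include the proof because we work in space-time and the weight $q$ need not be an integer. By a \emph{bracket} of a family of fields we mean one of the fields or an iterated Lie bracket of them.

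\begin{lemma}\label{lem:blow}
Let the rank condition hold at $x$. There are a local diffeomorphism $\psi$ with $\psi(0)=x$, weights $w_1,\dots,w_d>0$, and polynomial fields $\hat g_i(t,\zeta)$ with the following properties. Write $\psi_\delta(\zeta)=\psi(\delta^{w_1}\zeta_1,\dots,\delta^{w_d}\zeta_d)$.
\begin{enumerate}
\item The system $\dot\zeta=\sum_iv_i\hat g_i(t,\zeta)$ has a globally defined time-one map $\hat P_v$ for every $v\in L^p$. As $\delta\to0$,
\[
\psi_\delta^{-1}\circ P_v^\delta\circ\psi_\delta(\zeta)\to\hat P_v(\zeta),
\]
together with first derivatives in $(\zeta,v)$, uniformly on bounded subsets of $\Rd\times L^p$.
\item The brackets of $\partial_t,\hat g_1,\dots,\hat g_n$ other than $\partial_t$ span $\{0\}\times\Rd$ at every $(t,\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $z(t)=\exp(-tf_0)(\omega(t))$ satisfies $\dot z=\sum_iu_ig_i(t,z)$, where $g_i(t,\cdot)=\exp(-tf_0)_*f_i$. The map $(t,z)\mapsto(t,\exp(tf_0)z)$ takes $\partial_t$ and $g_i$ to $\partial_t+f_0$ and $f_i$. So the brackets of $\partial_t,g_1,\dots,g_n$ other than $\partial_t$ have no $\partial_t$ component, and they span $\{0\}\times\Rd$ at $(0,x)$.

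Give $\partial_t$ the weight $q$ and each $g_i$ the weight $1$, and let weights add under brackets and products. Put $Y_0=\partial_t$. Going through the other brackets in order of increasing weight, select $Y_1,\dots,Y_d$, of weights $w_1,\dots,w_d$, so that at $(0,x)$ each bracket is a linear combination of those $Y_0,\dots,Y_d$ whose weight does not exceed its own. Define $\psi$ by
\[
(0,\psi(\zeta))=\exp(\zeta_1Y_1)\circ\dots\circ\exp(\zeta_dY_d)(0,x),
\]
and use $(t,\zeta)$ as coordinates. For every smooth function $h$,
\begin{equation}\label{eq:taylor}
\partial_t^{\,l_0}\partial_{\zeta_1}^{\,l_1}\cdots\partial_{\zeta_d}^{\,l_d}h(0)=Y_d^{l_d}\cdots Y_1^{l_1}Y_0^{l_0}h(0).
\end{equation}

We claim that $Z_1\cdots Z_k\zeta_j(0)=0$ whenever $Z_1,\dots,Z_k$ are brackets of total weight less than $w_j$. We use induction on $k$, the case $k=0$ being clear. Exchanging two adjacent factors changes the product by a product of $k-1$ brackets of the same total weight. So the factors can be permuted without changing the value. The leftmost factor enters only through its value at the origin, and can be replaced by a combination of the $Y_i$ of no larger weight. We do this with each factor in turn and then reorder. By \eqref{eq:taylor}, the result is a combination of partial derivatives of $\zeta_j$ at $0$ of weight less than $w_j$. These vanish, which proves the claim.

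By the claim and \eqref{eq:taylor}, the Taylor series of the component $g_i\zeta_j$ has no term of weighted degree less than $w_j-1$. In the rescaled variables, the system driven by $v^\delta$ is
\[
\dot\zeta_j=\sum_iv_i\,\delta^{1-w_j}(g_i\zeta_j)(\delta^qt,\delta^{w_1}\zeta_1,\dots,\delta^{w_d}\zeta_d),\qquad t\in[0,1].
\]
Its fields converge in $C^\infty_{\rm loc}$ to fields $\hat g_i$ whose $j$-th components are weighted homogeneous polynomials of degree $w_j-1$. These components involve only $t$ and the $\zeta_k$ with $w_k<w_j$. The limit system is therefore solved by successive integrations, and its trajectories are uniformly bounded for bounded $(\zeta,v)$. The first assertion follows from Gronwall's inequality, applied to the system and to its linearization.

Let $\hat Y_j$ be the bracket of the limit fields that corresponds to $Y_j$. It is the limit of $\delta^{w_j}Y_j$ in the rescaled variables, so $\hat Y_j(0)=\partial_{\zeta_j}$. Its $k$-th component is weighted homogeneous of degree $w_k-w_j$. Hence $\det(\hat Y_1,\dots,\hat Y_d)$ is a polynomial of weighted degree zero, and so equals $1$ everywhere.
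\end{proof}

The limit system need not be controllable on $[0,1]$. However, it becomes approximately controllable by small controls if time may be reset to zero repeatedly. In the transport problem, a reset corresponds to passing to another particle.

Fix a Borel function $\chi$ on $[0,1]$ whose values are $0$ and the $n$ coordinate vectors of $\R^n$, and which takes each value on a subset of positive measure of every interval. One obtains such a function by placing $n+1$ Cantor sets of positive measure in each rational interval, all pairwise disjoint. For $\eps>0$, let $\cV_\eps$ be a countable dense subset of the ball $\{\|v\|_p<\eps\}$ that consists of controls $v^0+\theta\chi$ with $v^0$ continuous and $\theta\ne0$. This set does not depend on $x$. The first assertion below is a variant, for measurable controls, of the results of Sontag and Coron on universal regular controls \cite{So,Co}.

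\begin{lemma}\label{lem:cycle}
\textbf{(Regular cycles of small cost)}
The limit system of Lemma \ref{lem:blow} has the following properties for every $\eps>0$.
\begin{enumerate}
\item $\partial_v\hat P_v(\zeta)$ is onto for all $v\in\cV_\eps$ and $\zeta\in\Rd$.
\item The images of any point under the finite compositions of the maps $\hat P_v$, $v\in\cV_\eps$, are dense in $\Rd$.
\item There are $N\ge1$, points $\zeta^0,\dots,\zeta^N=\zeta^0$ and controls $v^1,\dots,v^N$ of norm less than $\eps$ such that $\hat P_{v^k}(\zeta^{k-1})=\zeta^k$ and $\partial_v\hat P_{v^k}(\zeta^{k-1})$ is onto for $k=1,\dots,N$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If the derivative is not onto, there is a nonzero solution $\xi(t)$ of the adjoint equation that annihilates every $\hat g_i(t,\zeta(t))$ on $[0,1]$. For a field $Z$ with no $\partial_t$ component, put $h_Z(t)=\langle\xi(t),Z(t,\zeta(t))\rangle$. This function is absolutely continuous, and almost everywhere
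\[
\dot h_Z=h_{[\partial_t,Z]}+\sum_i(v_i^0+\theta\chi_i)\,h_{[\hat g_i,Z]} .
\]
Suppose that $h_Z\equiv0$. Replace $\chi$ on the right side by any one of its values. The resulting continuous function vanishes on a dense set, hence everywhere. Comparing the $n+1$ values, we get $h_{[\hat g_i,Z]}\equiv0$ for all $i$, and then $h_{[\partial_t,Z]}\equiv0$. By induction and the Jacobi identity, $\xi$ annihilates every bracket other than $\partial_t$. This contradicts Lemma \ref{lem:blow}.

2. Let $S$ be the closure of the set of images. By continuity, $\hat P_v(S)\subseteq S$ whenever $\|v\|_p<\eps$. For any $v\in L^p$ and $\zeta\in S$, as $\lambda\to0$,
\[
S\ni\hat P_{\lambda v}(\zeta)=\zeta+\lambda V(\zeta)+o(\lambda),\qquad V=\int_0^1\sum_iv_i(t)\hat g_i(t,\cdot)\,dt .
\]
Nagumo's theorem \cite{Br} states that a closed set $S$ is forward invariant under a locally Lipschitz field $V$ if ${\rm dist}(\zeta+\lambda V(\zeta),S)=o(\lambda)$ as $\lambda\downarrow0$ for all $\zeta\in S$. So $S$ is invariant under the flows of all the fields $V$. These fields fill the linear span $\mathcal W$ of the coefficients of the $\hat g_i$, viewed as polynomials in $t$. Every bracket other than $\partial_t$ is a polynomial in $t$ with coefficients in the Lie algebra generated by $\mathcal W$. Thus $\mathcal W$ is bracket generating, and $S=\Rd$ by the Chow-Rashevsky theorem.

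3. Take $v\in\cV_\eps$ and put $\zeta^1=\hat P_v(0)$. By the first assertion and the implicit function theorem, every point of a neighborhood of $0$ is steered to $\zeta^1$ by a control of norm less than $\eps$ at which the derivative is onto. By the second assertion, finitely many controls from $\cV_\eps$ lead from $\zeta^1$ to a point $\zeta^0$ of this neighborhood. This closes the cycle.
\end{proof}

We now place these cycles inside an arbitrary plan with an absolutely continuous initial marginal.

\begin{proposition}\label{prop:reg}
\textbf{(Removal of singular trajectories)}
Let $\mu_0$ be absolutely continuous, and let the rank condition hold $\mu_0$-almost everywhere. Let $\eta$ be a plan of finite cost from $\mu_0$ to $\mu_T$, and let $\eps>0$. There is a plan $\eta'$ from $\mu_0$ to $\mu_T$, concentrated on regular pairs, with $J(\eta')\le J(\eta)+\eps$.
\end{proposition}
\begin{proof}
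Call a plan $\sigma$ \emph{replaceable} if some plan $\sigma'$ concentrated on regular pairs has the same initial and terminal marginals and satisfies $J(\sigma')\le J(\sigma)+\eps\|\sigma\|$. In Steps 1 and 2 we show that every nonzero $\sigma\le\eta$ dominates a nonzero replaceable plan.

\emph{Step 1: choice of a point and of scales.} After restricting $\sigma$, we may assume that its support $\cK\subset\Omega$ is compact and that the rank condition holds on $K=e_0(\cK)$. Since $\sigma_0\le\mu_0$, the compact set $K$ has positive Lebesgue measure. Let $\Lambda$ bound $b$ on the unit neighborhood of $K$, and choose $\eps'>0$ with $2\Lambda(\eps')^p\le\eps$.

For a finite word $W$ in $\cV_{\eps'}$, let $P_W^\delta$ and $\hat P_W$ denote the corresponding compositions. Since $P_W^\delta\to{\rm id}$ in $C^1_{\rm loc}$, Lemma \ref{lem:tv} shows that the Lebesgue measure of $\{x\in K:P_W^\delta(x)\notin K\}$ tends to zero with $\delta$. There are countably many words, so along some sequence $\delta_m\to0$ these measures are summable for every $W$. By the Borel-Cantelli lemma there is $x\in K$ such that, for each $W$, we have $P_W^{\delta_m}(x)\in K$ for all large $m$.

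Apply Lemma \ref{lem:blow} at this point $x$. Then $\psi_{\delta_m}^{-1}(P_W^{\delta_m}(x))\to\hat P_W(0)$, and these limits are dense by Lemma \ref{lem:cycle}. Consequently,
\begin{equation}\label{eq:dense}
\text{for every }\zeta\in\Rd\text{ there are }x_m\in K\text{ with }\psi_{\delta_m}^{-1}(x_m)\to\zeta .
\end{equation}

\emph{Step 2: exchange of trajectories.} Take a cycle from Lemma \ref{lem:cycle}, with $\eps'$ in place of $\eps$. For each $k$, vary $v^k$ in $d$ directions on which $\partial_v\hat P_{v^k}(\zeta^{k-1})$ is invertible. By the $C^1$ convergence in Lemma \ref{lem:blow}, the implicit function theorem applies uniformly for small $\delta$. It gives open balls $O_k\ni\zeta^k$, independent of $\delta$ and with $O_N=O_0$, that have the following property. For $x'\in\psi_\delta(O_{k-1})$ and $z\in\psi_\delta(O_k)$ there is a control $v$, depending continuously on $(x',z)$, such that
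\begin{equation}\label{eq:link}
\|v\|_p<\eps',\qquad P_v^\delta(x')=z,\qquad\partial_vP_v^\delta(x')\text{ is onto}.
\end{equation}

Put $z_\delta(x',u)=\exp(-\delta^qf_0)(e_{\delta^q}(x',u))$, and define the relatively open sets
\[
\cK_k=\{(x',u)\in\cK:\ x'\in\psi_\delta(O_k)\ \text{ and }\ z_\delta(x',u)\in\psi_\delta(O_k)\}.
\]
We have $z_\delta(x',u)=P_v^\delta(x')$ for the control $v$ with $v^\delta=u|_{[0,\delta^q]}$. Its norm $\|v\|_p=\|u\|_{L^p(0,\delta^q)}$ tends to zero uniformly on the compact set $\cK$, and $\hat P_0={\rm id}$. By Lemma \ref{lem:blow} and \eqref{eq:dense}, all the $\cK_k$ are therefore nonempty for $\delta=\delta_m$ with $m$ large. Since $\cK$ is the support of $\sigma$, they have positive measure. Let $\sigma^k$ be the normalized restriction of $\sigma$ to $\cK_k$, so that $\sigma^N=\sigma^0$.

Given $(x',u')\in\cK_{k-1}$ and $(x'',u'')\in\cK_k$, take $v$ from \eqref{eq:link} with $z=z_\delta(x'',u'')$. Start at $x'$, use $v^\delta$ on $[0,\delta^q]$, and use $u''$ afterwards. The resulting pair is regular. From time $\delta^q$ on, its trajectory is that of $(x'',u'')$. For large $m$ it stays within distance $1$ of $K$ until that time, so its cost is at most
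\[
\Lambda\big(\delta^q+(\eps')^p\big)+J(x'',u'')\le\eps+J(x'',u'').
\]
Let $\tilde\sigma^k$ be the image of $\sigma^{k-1}\otimes\sigma^k$ under this construction. It goes from $\sigma_0^{k-1}$ to $\sigma_T^k$, and $J(\tilde\sigma^k)\le J(\sigma^k)+\eps$. Because $\sigma^N=\sigma^0$, the sums $\sum_{k=1}^N\tilde\sigma^k$ and $\sum_{k=1}^N\sigma^k$ have the same initial and terminal marginals. So the latter sum is replaceable, and a small positive multiple of it is dominated by $\sigma$.

\emph{Step 3: exhaustion.} Subtract replaceable plans from $\eta$ one after another, each time taking at least half of the supremum of the masses that can be subtracted. These masses tend to zero. If the limiting remainder were nonzero, it would dominate a nonzero replaceable plan that was available at every stage, which is impossible. So $\eta$ is a countable sum of replaceable plans. Let $\eta'$ be the sum of their replacements.
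\end{proof}

\begin{theorem}\label{thm:rank}
\textbf{(No gap under the rank condition)}
Given Assumptions \ref{as:f} and \ref{as:L}, let the $f_i$ be smooth and $U=\R^n$. Let $\mu_0$ be absolutely continuous, and let the rank condition hold at $\mu_0$-almost every point. Then $\Cm=\Ck$ for every probability measure $\mu_T$. If $\mu_T$ is also absolutely continuous, then \eqref{eq:all} holds.
\end{theorem}
\begin{proof}
We may assume that $\Ck<\infty$. By Proposition \ref{prop:reg} there is a plan $\eta$ from $\mu_0$ to $\mu_T$, concentrated on regular pairs, with $J(\eta)\le\Ck+\eps$.

Let $(x,u)$ be regular. By the implicit function theorem and the continuity of $J$, there are open sets $A\ni x$ and $B\ni e_T(x,u)$ such that $c\le J(x,u)+\eps$ on $A\times B$. On a neighborhood of $(x,u)$ in $\Omega$ we have $e_0\in A$, $e_T\in B$ and $J\ge J(x,u)-\eps$. Countably many of these neighborhoods cover the regular pairs. We can therefore write $\eta=\sum_j\eta^j$, where $\eta^j$ has mass $m_j$ and its endpoint marginals are concentrated on open sets $A_j$ and $B_j$, and where, for some constants $M_j$,
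\[
c\le M_j\ \text{ on }A_j\times B_j,\qquad\sum_jm_jM_j\le\Ck+3\eps .
\]

Suppose that $\mu_T$ is absolutely continuous. Theorem \ref{thm:ctrl} applies to each pair $(\eta_0^j,\eta_T^j)$. It gives a plan of cost at most $m_jM_j+2^{-j}\eps$ whose marginals are absolutely continuous at all times. Summing these plans, we get $\Cc\le\Ck+4\eps$.

Now let $\mu_T$ be arbitrary. We use the extreme point argument of \cite{Li}. Consider the sequences $(h_j)$ in $L^\infty(\mu_0)$ such that
\[
h_j\ge0,\qquad h_j=0\ \text{ off }A_j,\qquad\int h_j\,d\mu_0=m_j,\qquad\sum_jh_j\le1 .
\]
They form a convex set that is compact in the product of the weak$^*$ topologies and contains $(d\eta_0^j/d\mu_0)$. Since $\sum_jm_j=1$, every element satisfies $\sum_jh_j=1$. Take an extreme point. Suppose that two of its components exceed some $\kappa>0$ on a set of positive measure. Split this set into parts $E'$ and $E''$ of equal measure. We can add $\pm\kappa(\mathbf 1_{E'}-\mathbf 1_{E''})$ to one component and subtract it from the other, which contradicts extremality.

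Hence $h_j=\mathbf 1_{E_j}$ for disjoint Borel sets $E_j\subseteq A_j$ with $\mu_0(E_j)=m_j$. The measure $\mu_0|_{E_j}$ has no atoms, so some Borel map pushes it to $\eta_T^j$. Together these maps transport $\mu_0$ to $\mu_T$ at cost at most $\sum_jm_jM_j$. Thus $\Cm\le\Ck+3\eps$.
\end{proof}

\begin{corollary}
\textbf{(Analytic systems)}
Given Assumptions \ref{as:f} and \ref{as:L}, let the $f_i$ be real analytic, let $U=\R^n$, and let the rank condition hold at one point. Then \eqref{eq:all} holds for all absolutely continuous $\mu_0$ and $\mu_T$.
\end{corollary}
\begin{proof}
Some determinant of $d$ of the fields in the rank condition is a nonzero analytic function. Its zero set is null, so Theorem \ref{thm:rank} applies.
\end{proof}

Finally, we show that the absolute continuity hypothesis cannot be deleted, even for a system that satisfies the other hypotheses of both theorems.

\begin{proposition}
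\textbf{(Singular marginals)}
Consider \eqref{eq:planar} with $U=\R$ and $L=u^2$. This analytic system satisfies the rank condition everywhere and is controllable in every time. For $\mu_0=\mu_T=\delta_{(0,0)}$ one has $\Ck=0$ and $\Cc\ge4/T$.
\end{proposition}
\begin{proof}
Since $g(x)\to\pm\infty$ as $x\to\pm\infty$, the integral $\int g(x(t))\,dt$ takes all real values on the convex set of Lipschitz paths with given endpoints and duration. This proves controllability. The constant trajectory gives $\Ck=0$.

Any other trajectory from the origin to itself has $\int g(x)\,dt=0$ and $x\not\equiv0$. It must therefore enter $\{x<-1\}$, so $\int|u|\,dt\ge2$ and $\int u^2dt\ge4/T$. If a steering pair has a density at some time, then its representing measure gives no mass to the constant trajectory. Its cost is then at least $4/T$.
\end{proof}

\end{document}
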